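# A SHORT PROOF OF THE RIP BOUND FOR SPARSE-INTEGER MEASUREMENT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Abdi and Fekri bound the RIP constant of a random sparse non-negative integer matrix in terms of the largest and smallest correlations between its columns. We derive the bound from one quadratic identity and a tail estimate for a single column. No eigenvectors, comparison matrices or concentration of inner products are needed. The printed theorem is false as it stands: its formula loses a factor $k$, and its probability ignores the number of columns. We prove the corrected theorem, with exactly the constants that the original eigenvalue estimates yield, and show that the corrections are necessary.

## 1. INTRODUCTION

*Compressive sensing* recovers a sparse vector $\boldsymbol x$ from a few linear measurements $\boldsymbol{Ax}$, and its standard guarantees are expressed through the restricted isometry (RIP) constant of $\boldsymbol A$ [1]. In miRNA sensing, the entries of $\boldsymbol A$ count the plasmids in each sensor, so they are non-negative integers and mostly zero. The main result of Zhang, Abdi and Fekri [2, Thm. 9] bounds the RIP constant of such a matrix using the largest and smallest column correlations, $\rho_1$ and $\rho_n$.

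In [2], this bound comes after seven lemmas. One concerns column norms, four concern extreme inner products, and two concern eigenvalues. The last two follow Lu et al. [3]: an extremal eigenvector is split by sign, a $2\times2$ block comparison matrix is built, and its spectrum is computed from its trace and Frobenius norm. We know of no other proof of the RIP bound. In [4], Zhan solved the closely related extremal eigenvalue problem for symmetric matrices with entries in an interval. In [5], Rohn enclosed the eigenvalues of an interval matrix by separating its midpoint from its radius; see also [6]. We borrow this centering idea. Our Lemma 2 is an instance of that enclosure, which we verify directly. The tail estimates are the classical ones of Chernoff and Hoeffding [7].

The contributions of this paper are as follows:

- We obtain both singular value bounds from the single identity (6). It holds for the realized values of $\rho_1$ and $\rho_n$, so the four lemmas on inner products are not needed at all. The whole proof consists of Lemma 1, Lemma 2 and Theorem 3.
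- We repair the statement of [2, Thm. 9], which cannot be proved as printed. Section 5 gives counterexamples and shows that the repaired bound is asymptotically sharp. That section is not part of the proof.

## 2. SYSTEM MODEL

Let $n\ge2$, $1\le k\le n$ and $0<p<1$, and let $M\ge1$ be an integer. The matrix $\boldsymbol A\in\mathbb Z_+^{m\times n}$ has independent entries with
$$\mathbb P\{A_{ij}=0\}=1-p,\qquad \mathbb P\{A_{ij}=s\}=p/M,\quad 1\le s\le M.$$
Its columns $\boldsymbol A_i$ have mean squared norm $\bar s=mp(M+1)(2M+1)/6$. In particular,
$$mp/3\le \bar s/M^2\le mp. \tag{1}$$

**Definition** (Correlations). When no column is zero, put
$$\Sigma_{ij}=\frac{\langle \boldsymbol A_i,\boldsymbol A_j\rangle}{\|\boldsymbol A_i\|_2\|\boldsymbol A_j\|_2},\qquad \rho_1=\max_{i\ne j}\Sigma_{ij},\qquad \rho_n=\min_{i\ne j}\Sigma_{ij}.$$
The entries of $\boldsymbol A$ are non-negative, so $0\le\rho_n\le\rho_1\le1$.

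**Definition** (RIP constant). Let $\alpha_k$ and $\beta_k$ be the minimum and maximum of $\|\boldsymbol{Ax}\|_2$ over all $k$-sparse unit vectors $\boldsymbol x$. As in [2, Sec. 4], we use the RIP constant of the optimally rescaled matrix,
$$\delta_k=\frac{\beta_k^2-\alpha_k^2}{\beta_k^2+\alpha_k^2}.$$

Throughout, $0<\delta<1$, which is the range where the probabilities in [2] are defined. Set
$$U=(1+\delta)\big[1+(k-1)\rho_1\big],\qquad L=(1-\delta)\Big[1+\Big(\frac k2-1\Big)\rho_n-\frac k2\rho_1\Big].$$
Let $L^*$ be $L$ with the term $\frac k2\rho_1$ replaced by $\frac12\rho_1$. After collecting terms, the printed claim of [2, Thm. 9] is that
$$\delta_k\le\frac{U-L^*}{U+L^*} \tag{2}$$
with probability at least
$$\Pi=[1-P_1(\delta)][1-P_2(\delta)]\big[1-e^{-2\delta^2\bar s/(mM^2)}\big]^2, \tag{3}$$
where $P_1,P_2\in[0,1]$ are tail bounds recalled below. However, Lemmas 7 and 8 of [2] yield $L$ and $U$, not $L^*$ and $U$. We therefore prove the bound with $L$.

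## 3. NORM OF THE COLUMNS

The only probabilistic quantity we need is
$$\varepsilon(\delta):=\mathbb P\big\{\big|\|\boldsymbol A_1\|_2^2-\bar s\big|>\delta\bar s\big\}.$$
Write $t_1=(1-\delta)\bar s$, $t_2=(1+\delta)\bar s/M^2$, and
$$F(\nu,t)=e^{-\nu}(e\nu/t)^t,\qquad H=e^{-2\delta^2\bar s^2/(mM^4)}.$$
As in [2], let $P_i(\delta)=\min\{H,F(mp,t_i)\}$, with one proviso: we take $P_1=H$ if $t_1>mp$, and $P_2=H$ if $t_2<mp$. This proviso is missing from [2], and Section 5.3 shows that it is needed.

**Lemma 1.** *We have $\varepsilon(\delta)\le P_1(\delta)+P_2(\delta)$ and $\varepsilon(\delta)\le2e^{-\delta^2mp/9}$.*

*Proof.* Let $X$ be a sum of $m$ independent $[0,1]$-valued variables, with $\mathbb EX=\nu>0$. For $\theta>0$, convexity gives $\theta^y\le1+(\theta-1)y$ on $[0,1]$, so $\mathbb E\theta^X\le e^{(\theta-1)\nu}$. Markov's inequality with $\theta=t/\nu$ yields
$$\mathbb P\{X\ge t\}\le F(\nu,t)\ \ (t\ge\nu),\qquad \mathbb P\{X\le t\}\le F(\nu,t)\ \ (0<t\le\nu). \tag{4}$$

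Take $X=\|\boldsymbol A_1\|_2^2/M^2$, so that $\nu=\bar s/M^2$. Hoeffding's inequality [7] says that each of $\mathbb P\{\pm(X-\nu)\ge t\}$ is at most $e^{-2t^2/m}$ for $t>0$. With $t=\delta\nu$, it bounds both tails by $H$. If $t_2\ge mp$, the upper tail is also at most $F(\nu,t_2)\le F(mp,t_2)$, by (1) and because $F(\cdot,t)$ increases on $(0,t]$. If $t_1\le mp$, the lower tail is also at most $\mathbb P\{\|\boldsymbol A_1\|_0\le t_1\}\le F(mp,t_1)$, by (4) applied to the number of non-zero entries. This proves the first bound.

The second follows from (4), (1) and
$$-\frac1\nu\log F\big(\nu,(1\pm\delta)\nu\big)=\sum_{j\ge2}\frac{(\mp\delta)^j}{j(j-1)}\ge\frac{\delta^2}2-\frac{\delta^3}6\ge\frac{\delta^2}3.\qquad\blacksquare$$

## 4. ANALYSIS OF RIP CONSTANT

### 4.1. Minimum and maximum singular values

We treat both extremes at once by measuring each correlation from the midpoint of $[\rho_n,\rho_1]$.

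**Lemma 2.** *Let $\boldsymbol A$ be any non-negative matrix without zero columns. Let $\boldsymbol x$ be $k$-sparse, and put $z_i=\|\boldsymbol A_i\|_2\,x_i$. Then*
$$\frac{L}{1-\delta}\,\|\boldsymbol z\|_2^2\le\|\boldsymbol{Ax}\|_2^2\le\frac U{1+\delta}\,\|\boldsymbol z\|_2^2. \tag{5}$$

*Proof.* Let $c=(\rho_1+\rho_n)/2$ and $r=(\rho_1-\rho_n)/2$. With sums running over $k$ indices that contain the support of $\boldsymbol x$,
$$\|\boldsymbol{Ax}\|_2^2=(1-c)\|\boldsymbol z\|_2^2+c\Big(\sum_iz_i\Big)^2+\sum_{i\ne j}(\Sigma_{ij}-c)z_iz_j. \tag{6}$$
The middle term lies in $[0,\,ck\|\boldsymbol z\|_2^2]$ by Cauchy–Schwarz. The last term has absolute value at most $r\sum_{i\ne j}(z_i^2+z_j^2)/2=r(k-1)\|\boldsymbol z\|_2^2$. This gives (5), since
$$1-c-r(k-1)=\frac L{1-\delta},\qquad 1-c+ck+r(k-1)=\frac U{1+\delta}.\qquad\blacksquare$$

### 4.2. Bound on the RIP constant

The two lemmas now give the main theorem.

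**Theorem 3.** *For every $0<\delta<1$, with probability at least*
$$[1-\varepsilon(\delta)]^n\ \ge\ 1-n\,[P_1(\delta)+P_2(\delta)],$$
*the matrix $\boldsymbol A$ has no zero column and, simultaneously for all $1\le k\le n$,*
$$\delta_k\le\frac{U-L}{U+L}=\frac{2\delta+\rho_1\big[\frac{3k}2-1+(\frac k2-1)\delta\big]-(\frac k2-1)(1-\delta)\rho_n}{2+\rho_1\big[\frac k2-1+(\frac{3k}2-1)\delta\big]+(\frac k2-1)(1-\delta)\rho_n}. \tag{7}$$
*If $mp\ge9\delta^{-2}(2+\log 2n)$, this probability exceeds the value $\Pi$ claimed in [2].*

*Proof.* The columns are independent, so with probability $[1-\varepsilon(\delta)]^n$ all their squared norms lie in $[(1-\delta)\bar s,(1+\delta)\bar s]$. On this event, $\|\boldsymbol z\|_2^2$ lies in the same interval for every unit vector $\boldsymbol x$. Lemma 2 gives $\beta_k^2\le U\bar s$ and $\alpha_k^2\ge L\bar s$, the latter being trivial if $L\le0$. As $\alpha_k^2\ge0$, it follows that
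$$\alpha_k^2/\beta_k^2\ge L/U.$$
Moreover $L/U>-1$, because $L\ge-(k-1)\rho_1$. Applying the function $t\mapsto(1-t)/(1+t)$, which decreases on $(-1,\infty)$, gives (7).

Under the condition on $mp$, Lemma 1 gives $1-n\varepsilon(\delta)\ge1-e^{-2}$, whereas $\Pi\le(1-e^{-2})^2$ by (1). ∎

Randomness entered only through the column norms. Thus (7) holds for every deterministic non-negative matrix whose squared column norms are within a factor $1\pm\delta$ of a common positive value. The same proof also allows $\rho_n$ and $\rho_1$ to be replaced by any estimates $a$ and $b$ with $0\le a\le\rho_n\le\rho_1\le b\le1$.

## 5. NECESSITY OF THE CORRECTIONS

In Sections 5.1 and 5.2, the parameters $M,p,k,\delta$ are fixed and $m\to\infty$. Then $P_1,P_2\le H\to0$, with or without our proviso, so $\Pi$ has a positive limit. An event whose probability tends to zero therefore cannot have probability at least $\Pi$. We write "w.h.p." for "with probability tending to one".

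### 5.1. The missing factor $k$

**Proposition 4.** *Fix $M$, $p$ and $k\ge2$, and let $n=2m$. For every sufficiently small fixed $\delta$, the printed bound (2) fails w.h.p.*

*Proof.* Let $\gamma=(\mathbb EA_{11})^2/\mathbb EA_{11}^2\in(0,1)$. By Hoeffding's inequality and a union bound over $n^2$ entries, the largest absolute entry of
$$\boldsymbol A^{\mathsf T}\boldsymbol A/\bar s-\big[(1-\gamma)\boldsymbol I+\gamma\boldsymbol 1\boldsymbol 1^{\mathsf T}\big]$$
tends to zero in probability. Since $k$ is fixed, we have $\rho_1,\rho_n\to\gamma$ and
$$\frac{\alpha_k^2}{\beta_k^2}\to\frac{1-\gamma}{1+(k-1)\gamma},\qquad \frac{L^*}U\to\frac{1-\delta}{1+\delta}\cdot\frac{1-\gamma+(k-1)\gamma/2}{1+(k-1)\gamma}$$
in probability. For small $\delta$ the second limit is strictly larger than the first. But (2) is equivalent to $\alpha_k^2/\beta_k^2\ge L^*/U$. ∎

For example, take $M=1$, $p=1/2$, $k=2$ and $\delta=1/10$. Then $\delta_2\to1/2$, while the right side of (2) tends to $13/31$.

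In the setting of Proposition 4, the limit of $L/U$ is $(1-\delta)/(1+\delta)$ times the limit of $\alpha_k^2/\beta_k^2$. Hence (7) becomes an equality as $m\to\infty$ and then $\delta\to0$.

### 5.2. The number of columns

Restoring the factor $k$ does not rescue the probability (3). In fact, the condition on $mp$ in Theorem 3 is in general best possible up to a constant factor.

**Proposition 5.** *Fix $M=1$, $k\ge1$ and $0<\delta\le1/10$. There is a $p>0$ such that, for $n=\lceil e^{10\delta^2mp}\rceil$, w.h.p. no column is zero and (7) fails.*

*Proof.* Since $(1-\delta)/(1+\delta)>1/(1+3\delta)$, there is a $\tau>0$ such that $0\le\rho_n\le\rho_1\le2\tau$ implies $L/U>1/(1+3\delta)$. Choose $p<\min\{\tau,1/10\}$ with $(ep/\tau)^\tau\le e^{-1}$. Put $d=mp$, so that $n\le2e^{d/10}$.

Squared column norms have law $\mathrm{Bin}(m,p)$, and inner products of distinct columns have law $\mathrm{Bin}(m,p^2)$. By (4),
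$$\mathbb P\Big\{\min_i\|\boldsymbol A_i\|_2^2\le d/2\Big\}\le n(2/e)^{d/2}\le ne^{-d/8}\to0,$$
$$\mathbb P\Big\{\max_{i\ne j}\langle\boldsymbol A_i,\boldsymbol A_j\rangle\ge\tau d\Big\}\le n^2(ep/\tau)^{\tau d}\le n^2e^{-d}\to0.$$
So w.h.p. no column is zero and $\rho_1\le2\tau$.

Next let $q=(1+3\delta)p$. By Stirling's formula, a given column has squared norm $\lceil qm\rceil$ with probability $e^{-mD+O(\log m)}$. Here, using $\log y\le y-1$,
$$D=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\le\frac{(q-p)^2}{p(1-p)}<10\delta^2p.$$
Thus $n$ times this probability tends to infinity. By independence, w.h.p. some column has squared norm at least $(1+3\delta)d$. Also, w.h.p. some column has squared norm at most $d$, since each does so with probability tending to $1/2$. Testing on coordinate vectors gives
$$\alpha_k^2/\beta_k^2\le1/(1+3\delta)<L/U,$$
so (7) fails. ∎

### 5.3. The range of the tail bounds

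Fix $p$ and $M\ge2$, and let $\delta=1/m$ with $m\to\infty$. By the central limit theorem, both tails in the definition of $\varepsilon(\delta)$ tend to $1/2$. On the other hand, $t_1/(mp)$ and $t_2/(mp)$ have positive limits different from $1$, so both numbers $F(mp,t_i)$ tend to zero. They are therefore not valid tail bounds without a restriction such as the proviso of Section 3.

## 6. CONCLUSIONS

The RIP bound for sparse-integer matrices follows from the identity (6) and the concentration of one column norm. This argument proves the corrected form of [2, Thm. 9] for all parameters, with no loss in the eigenvalue constants. The originally claimed probability is recovered once $mp$ is a sufficiently large multiple of $\delta^{-2}\log n$, and this order cannot be improved in general.
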